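# Static Output Feedback Control for a Class of Known Nonlinear Systems with Arbitrarily Large Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper considers static output feedback $u=\kappa(y)$ for known, globally Lipschitz, discrete-time systems. We assume incremental controllability and detectability, together with nonlinear versions of three nondegeneracy conditions: relative degree one in some input direction, no zero at the origin, and no zero on the unit circle. We prove that a time-invariant, piecewise constant $\kappa$ then gives global exponential input-to-state stability. The plant need not be smooth, its Lipschitz constant need not be small, and the controller has neither memory nor a clock.

For a controllable linear part with independent inputs and $CB\neq0$, we determine exactly when every matched Lipschitz nonlinearity admits such a controller. For almost every linear part with at least two inputs and two outputs, we show that every scalar Lipschitz nonlinearity admits one. These are existence results. The controller depends on the nonlinearity, and its margin against further uncertainty is positive but may be very small.

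## 1. Introduction

A static output feedback (SOF) controller computes the input from the present measurement alone. Most of the literature concerns linear laws $u=Ky$ [2]. Even for linear plants, deciding whether a stabilizing gain exists is now known to be NP-hard [3, 4], and in continuous time it is complete for the existential theory of the reals [5].

For nonlinear plants, existence conditions have been expressed through constrained Hamilton–Jacobi equations [6]. Abbaszadeh and Marquez [1] study discrete-time plants $x_{k+1}=Ax_k+Bu_k+\Phi$ with a Lipschitz term $\Phi$. They propose linear matrix inequalities (LMIs) for the gain and maximize the Lipschitz constant that these inequalities admit. This raises a basic question. Does the absence of memory itself limit the size of the nonlinearity that can be stabilized?

The closest earlier results concern linear plants and memoryless gains that depend on time. Leonov [7] treated stabilization by periodic gains. Artstein and Weiss [8] proved that time-varying gains can drive a minimal single-input single-output plant to zero if and only if $C\operatorname{adj}(A)B\ne0$. Weiss [9] studied the same question for time-varying linear plants. These controllers need a clock, and their construction uses the linearity of the plant.

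In this work we dispense with both the clock and the linearity of the plant. For a known, globally Lipschitz model, we obtain the following results.

- **General plants (Theorem 1).** A robustly stabilizing static law exists if the plant is incrementally controllable and detectable and satisfies the three nondegeneracy conditions (A3)–(A5) below.
- **Unstructured nonlinearities (Corollary 1).** These hypotheses hold below an explicit Lipschitz bound, which is positive for almost every linear part and involves no bilinear inequality.
- **Matched nonlinearities (Theorem 2).** Let $(A,B)$ be controllable, $B$ injective and $CB\ne0$. A robustly stabilizing static law exists for every Lipschitz $\Phi=B\phi(x)$ if and only if the linear part is left invertible and minimum phase, and $Ax+Bu=0$ has a solution with $Cx\neq0$.
- **Lur'e systems (Theorem 3).** Let $\Phi=E\phi(Fx)$, with more inputs than arguments of $\phi$ and more outputs than components of $\phi$. For almost all choices of the matrices, such a law exists for every Lipschitz $\phi$.

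The controller uses the plant as its memory. It writes its observations into the next output, and later erases them by steering different states to a common one. Signalling through the plant goes back to Witsenhausen [10], and geometrically spaced control levels are familiar from logarithmic quantizers [11]. The main difficulty is that an arbitrary initial state looks like a corrupted memory, so the scheme must be self-stabilizing in the sense of Dijkstra [12].

Our problem differs from that of [1] in an important respect. There, one gain serves all nonlinearities below the bound, whereas our law depends on $\Phi$. Such dependence is unavoidable for large constants. Even for a scalar plant with bounded disturbances, no feedback handles all unknown nonlinearities with Lipschitz constant $3/2+\sqrt2$ [13]. See also [14] for limitations of static laws under large parametric uncertainty.

Section 2 gives the assumptions and two preliminary lemmas. Section 3 constructs the controller. Section 4 derives the admissible Lipschitz constants and the robustness bound, and Section 5 gives an example.

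## 2. Preliminaries and Problem Statement

Consider the system

$$
(\Sigma):\qquad x_{k+1}=f(x_k,u_k)+d_k,\qquad y_k=h(x_k),\qquad \tilde y_k=y_k+e_k,
$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and $d,e$ are disturbances. The controller sees only $\tilde y_k$.

A Borel map $\kappa:\mathbb R^p\to\mathbb R^m$ is a *robust static stabilizer* if there are $c_*\ge1$ and $\rho\in(0,1)$ such that $|\kappa(y)|\le c_*|y|$ and every solution with $u_k=\kappa(\tilde y_k)$ satisfies

$$
|x_k|\le c_*\rho^k|x_0|+c_*\sum_{j<k}\rho^{k-1-j}\big(|d_j|+|e_j|\big). \tag{1}
$$

A *trajectory* is a solution with $d=0$ and arbitrary inputs. The differences between two trajectories are denoted by $\Delta x,\Delta u,\Delta y$. We assume that there are $L\ge2$, $\lambda\in(0,1)$, an integer $N\ge1$ and a unit vector $v\in\mathbb R^m$ with the following properties.

**(A0) Lipschitz continuity.** We have $f(0,0)=0$, $h(0)=0$, and

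$$|f(x,u)-f(x',u')|\le L(|x-x'|+|u-u'|),\qquad |h(x)-h(x')|\le L|x-x'|.$$

**(A1) Detectability** (compare [15]). Any two trajectories satisfy

$$|\Delta x_k|\le L\lambda^k|\Delta x_0|+L\max_{0\le j<k}\big(|\Delta y_j|+|\Delta u_j|\big).$$

**(A2) Controllability.** Given a trajectory on $[0,N]$ and any states $x_0',x_N'$, there is a second trajectory from $x_0'$ to $x_N'$ with $\max_k|\Delta u_k|\le L(|\Delta x_0|+|\Delta x_N|)$.

**(A3) Relative degree one.** For all $x,u$ and real $t$,

$$|h(f(x,u+tv))-h(f(x,u))|\ge |t|/L.$$

**(A4) No zero at the origin.** For all $x,u$ and $s>0$ there are $x',u'$ with

$$f(x',u')=f(x,u),\qquad |h(x')-h(x)|\ge s,\qquad |x'-x|+|u'-u|\le Ls.$$

**(A5) No zero on the unit circle.** For each $T\ge1$ there is $L_T$ such that any two trajectories on $[0,T]$ with all $\Delta u_k\in\mathbb Rv$ satisfy

$$\max_{k<T}|\Delta u_k|\le L_T\Big(|\Delta x_T-\Delta x_0|+\max_{k<T}|\Delta y_k|\Big).$$

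**Remark 1.** For a linear plant, (A1) and (A2) are ordinary detectability and controllability, and (A3) says $CBv\ne0$. If $A$ is invertible, (A4) says $CA^{-1}B\neq0$, which is the condition of [8]. Condition (A5) holds if $(A,Bv,C)$ has no invariant zero on the unit circle.

### 2.1 Notation

Vector norms are Euclidean, except that a pair $(y,u)$ has size $|y|+|u|$. The *data* are $n,m,p,L,\lambda,N$ and $(L_T)$. The symbol $c$ denotes a positive constant that depends only on the data and may change between occurrences. Further dependence is shown in parentheses, as in $c(\ell)$.

For $s>0$, the rescaled plant $f(sx,su)/s$, $h(sx)/s$ satisfies the assumptions with the same data.

### 2.2 Two lemmas

**Lemma 1.** *Given $Q$ trajectories on $[0,3N]$ and $s>0$, one can change their states and inputs by at most $c(Q)s$, keeping all initial and final states, so that the origin and the $Q(3N-1)$ outputs at times $1,\dots,3N-1$ are pairwise at least $s$ apart.*

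**Proof.** There are two ways to move an output $y_k$ by at least a prescribed $t>0$.

- *Forward move*, for $1\le k\le2N$. Add $Ltv$ to $u_{k-1}$ and rejoin the old trajectory at time $k+N$, using (A3) and (A2). Only the states at times $k,\dots,k+N-1$ change.
- *Backward move*, for $N\le k<3N$. Replace $(x_k,u_k)$ using (A4), and reach the new state from $x_{k-N}$ using (A2). Only the states at times $k-N+1,\dots,k$ change.

Either move changes states, inputs and outputs by at most $bt$, where $b\ge1$ depends only on the data.

In each pair of points to be separated, one point can be moved while the other stays fixed. This is clear unless they are outputs of the same trajectory at times $k<k'$. In that case use the forward move at $k'$ if $k'\le2N$, the backward move at $k$ if $k\ge N$, and the forward move at $k$ otherwise.

List the pairs and assign them numbers $t_1,t_2,\dots$ with $t_{i+1}=t_i/(16b)$, the last being $4s$. At step $i$, make a move of size $t_i$ if the $i$th pair is less than $t_i/2$ apart. Its distance is then at least $t_i/2$. Later moves reduce this distance by at most $2b\sum_{j>i}t_j\le t_i/4$. $\blacksquare$

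**Lemma 2** (Birkhoff's recurrence theorem; see [16, Ch. 1]). *Let $(a_k)_{k\ge0}$ be a sequence in a compact metric space. Some shifts $(a_{k+k_\nu})$, with $k_\nu\to\infty$, converge pointwise to a two-sided sequence that is recurrent: each of its finite blocks is approximated arbitrarily well at arbitrarily late times.*

## 3. Static Output Feedback Stabilization

We first show that a memoryless controller with a clock can contract a ball around any trajectory. We then construct reference trajectories that descend toward the origin and have distinct outputs. Near them, the output itself serves as the clock. An output that matches no reference triggers a large input, which is the first input of a reference trajectory. Finally, we prove that the controller cannot be misled indefinitely, and conclude with Theorem 1.

### 3.1 Contraction with a clock

Let $\ell>3N$ be a multiple of $N$.

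**Lemma 3.** *There is $c_0\ge2L$, independent of $\ell$, with the following property. For each trajectory $(\bar x,\bar u)$ on $[0,\ell]$ and each $\varepsilon>0$, there are finite-valued Borel maps $\kappa_0,\dots,\kappa_{\ell-1}$ with $|\kappa_k-\bar u_k|\le c(\ell)\varepsilon$, such that every trajectory with*

$$
|x_0-\bar x_0|\le\varepsilon,\qquad u_k=\kappa_k(y_k+e_k),\qquad |e_k|\le\lambda^\ell\varepsilon \tag{2}
$$

*satisfies $|x_\ell-\bar x_\ell|\le c_0\lambda^\ell\varepsilon$.*

**Proof.** Put $\theta=\lambda^\ell\varepsilon$ and $T=\ell-3N$. Wherever $\kappa_k$ is not specified below, it equals $\bar u_k$.

*Recording the measurements.* Suppose that $k\le T$ and the earlier maps have been defined. All trajectories satisfying (2) then have $|x_k-\bar x_k|\le b_k$, where $b_k\le c(\ell)\varepsilon$. Partition the ball of radius $Lb_k+\theta$ about $\bar y_k$ into at most $c(\ell)$ Borel cells of diameter at most $\theta$, numbered $1,2,\dots$. If $k<T$, set

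$$\kappa_k=\bar u_k+aD_kv\quad\text{on cell }a,\qquad D_k=L(2L^2b_k+4\theta).$$

If two measurements lie in different cells at time $k$, then by (A3) the next outputs differ by at least $D_k/L-2L^2b_k=4\theta$. The next measurements therefore also lie in different cells.

Thus the cell at time $T$ determines all earlier cells and inputs. By (A1), two trajectories with the same cell at time $T$ satisfy

$$|\Delta x_T|\le2L\lambda^T\varepsilon+3L\theta\le c\theta. \tag{3}$$

*Merging the states.* For each cell $a$ reached at time $T$, choose one state $x_T^a$ that reaches it. By (A2), extend this state to a trajectory $(x^a,u^a)$ on $[T,\ell]$ that ends at $\bar x_\ell$ and stays within $c(\ell)\varepsilon$ of $(\bar x,\bar u)$.

By (3) and (A0), any trajectory from cell $a$ that receives the inputs $u^a$ has its states within $b\theta$ of $x_k^a$ and its measurements within $b\theta$ of $y_k^a$. Only $3N$ steps remain, so $b$ depends neither on $\ell$ nor on $u^a$.

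Modify the trajectories $(x^a,u^a)$ by Lemma 1 with $s=3b\theta$. Set $\kappa_T=u_T^a$ on cell $a$. For $T<k<\ell$, set $\kappa_k=u_k^a$ on the closed ball of radius $b\theta$ about $y_k^a$. These balls are disjoint. By induction, a trajectory from cell $a$ receives exactly the inputs $u^a$, so it ends within $b\theta$ of $\bar x_\ell$. $\blacksquare$

### 3.2 Reference trajectories

**Lemma 4.** *There is $c_1$, independent of $\ell$, with the following property. Let $\sigma>0$, $|x|,|x'|\le5L^2\sigma$ and $|h(x)|\ge3\sigma$. Then some trajectory on $[0,\ell]$ goes from $x$ to $x'$, satisfies $|x_k|+|y_k|+|u_k|\le c_1\ell\sigma$, and has $0,y_0,\dots,y_{\ell-1}$ pairwise at least $3\sigma$ apart.*

**Proof.** Divide the first $\ell-3N$ steps into blocks of length $N$. At the beginning of each block, apply (A2) to the zero trajectory to obtain inputs that would bring the state to zero. Add a term $t_kv$ to each of these inputs in turn.

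By (A3), the values of $t_k$ that put the next output within $3\sigma$ of a given point form a set of diameter at most $6L\sigma$. Hence some $t_k\in[0,7L\ell\sigma]$ keeps that output $3\sigma$ away from zero and from all earlier outputs. Each block ends at a state of norm at most $c\ell\sigma$, whatever its initial state. All signals so far are therefore bounded by $c\ell\sigma$.

In the last $3N$ steps, go to zero, wait there, and go to $x'$. Apply Lemma 1 to this part, with $s$ equal to $3\sigma$ plus the largest norm of an earlier output. $\blacksquare$

Define

$$G=200L^5,\qquad R=\lceil\sqrt\ell\,\rceil,\qquad S=c_1\ell+10L,\qquad \Gamma=\lambda^{-\ell/4}.$$

Fix $\ell$ so large that $R\ge3$ and

$$
S\lambda^{R-1}\le G^{-1},\qquad 20L^3SG^R\le\Gamma,\qquad c_0\lambda^\ell\le\Gamma^{-2}. \tag{4}
$$

These quantities now depend only on the data. For $i\in\mathbb Z$ put

$$\sigma_i=\Gamma^{-i},\qquad \xi_i=f(0,4L\sigma_iv).$$

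Then $|\xi_i|\le4L^2\sigma_i$ and $|h(\xi_i)|\ge4\sigma_i$.

For a given $i$, let $g_r=4L\sigma_iG^{r-R}$ for $0\le r\le R$. A *ladder* at scale $\sigma_i$ is a trajectory on $[0,R]$ that begins at zero and has inputs

$$u_r=t_rv,\qquad g_{r+1}\le t_r\le g_{r+1}+g_0. \tag{5}$$

The following estimate will be used twice. Suppose two states differ by at most $2Lg_r$, one receives the input (5), and the other receives an input of norm at most $2g_r$. By (A0), (A3) and the choice of $G$, their successors satisfy

$$
|\Delta x|\le2Lg_{r+1},\qquad \frac{g_{r+1}}{2L}\le|\Delta y|\le2L^2g_{r+1}. \tag{6}
$$

For the lower bound, use $|\Delta y|\ge g_{r+1}/L-L^2(2L+2)g_r$.

Comparing a ladder with the zero trajectory gives

$$
|x_r|\le2Lg_r,\qquad \frac{g_r}{2L}\le|y_r|\le2L^2g_r\qquad(1\le r\le R). \tag{7}
$$

Its final state is within $L(2Lg_{R-1}+g_0)\le\sigma_i/L$ of $\xi_i$.

We now construct one finite trajectory, called *stage $i$*, for each $i\in\mathbb Z$. The output–input pairs along it are its *letters*. The pair $(0,0)$ is called *null*.

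**Lemma 5.** *There are numbers $\eta_{T,a}>0$, for integers $T\ge1$ and $a\ge0$, that depend only on the data and have the following property. For every odd $M\ge3$, the stages can be chosen so that:*

1. *Stage $i$ has a regular part of length $\ell$. This part begins within $\sigma_i/L$ of $\xi_i$ and ends within $\sigma_{i+2}/L$ of $\xi_{i+2}$. The origin and the outputs of its $\ell$ letters are pairwise at least $\sigma_i$ apart.*
2. *If $M$ divides $i$, the stage is a ladder at scale $\sigma_i$ followed by the regular part. Otherwise it is the regular part alone, and begins where stage $i-2$ ends.*
3. *Throughout stage $i$ we have $|x|+|y|+|u|\le S\sigma_i$.*
4. *Let $w_0,\dots,w_{T-1}$ each be null or a letter of one of the stages $i-a,\dots,i$, and not all null. Then no trajectory satisfies*

$$
|x_T-x_0|<\eta_{T,a}\sigma_i\quad\text{and}\quad |(y_k,u_k)-w_k|<\eta_{T,a}\sigma_i\quad(0\le k<T). \tag{8}
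$$

**Proof.** First construct the stages $i\ge i_1$ in increasing order. If stage $i_1$ or $i_1+1$ has no ladder, let it begin at the corresponding $\xi_i$.

For a ladder, take provisional inputs $g_{r+1}v$. Once the initial state of a regular part is known, take provisional inputs from Lemma 4 with $\sigma=\sigma_i$ and target $\xi_{i+2}$.

We add an offset $tv$, with $t\in[0,\alpha\sigma_i]$, to each provisional input. Choose $\alpha\in(0,G^{-R}]$, depending only on the data, so small that the offsets in a regular part move its states by at most $\sigma_{i+2}/L$. Properties 1–3 then hold for all choices of offsets.

Choose the offsets one at a time, ordering the letters by stage and then by time. When a letter $w$ of stage $i$ is reached, its output and all earlier letters are already fixed. Consider a word as in property 4 whose latest letter in this order is $w$.

Suppose that two offsets $t,t'$ for $w$ both allow trajectories satisfying (8). In each trajectory, replace the inputs by those of its word, keeping the initial state. This changes the states and outputs by at most $c(T)\eta_{T,a}\sigma_i$. The two input sequences now differ by $(t-t')v$ at the occurrences of $w$ and agree elsewhere. Hence (A5) gives

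$$|t-t'|\le c(T)\eta_{T,a}\sigma_i.$$

So each word excludes a set of offsets of at most this diameter. For given $T$ and $a$, there are at most $((a+1)(\ell+R)+1)^T$ words. Choose the $\eta_{T,a}$ so that

$$\sum_{T,a}\big((a+1)(\ell+R)+1\big)^Tc(T)\eta_{T,a}<\alpha.$$

Some offset then avoids all excluded sets. A word whose latest letter belongs to an earlier stage has already been treated, with a larger tolerance. This proves property 4 for the stages $i\ge i_1$.

Finally, let $i_1\to-\infty$ and take a diagonal subsequence, using property 3. All four properties pass to the limit. For property 4, this follows because the inequalities in (8) are strict. $\blacksquare$

The letters of a ladder are called *rungs* $0,\dots,R-1$. Rung $0$ has output zero. Give each regular letter of stage $i$ the *clearance* $\sigma_i/2$, and each rung $r\ge1$ the clearance $g_r/(4L)$. These numbers are at least $G^{-R}\sigma_i$.

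By (4) and (7), the output of such a letter has norm at least twice its clearance. The outputs of earlier rungs in its stage, and of all stages with larger index, have norm at most that clearance. Together with Lemma 5(1), this gives the following property.

**(C)** *Every nonzero letter output is at least its clearance away from the origin and from the output of every other letter.*

For $j\in\mathbb Z$, the stages $jM,jM+2,\dots,jM+2M-2$ join into one trajectory of length $R+M\ell$, called *chain $j$*. Since $M$ is odd, each stage belongs to exactly one chain. Put $\Lambda=\Gamma^M$. Chain $j$ begins at zero, rises to scale $\Lambda^{-j}$, and ends at a state of norm at most $c\Lambda^{-j-2}$. Its first input is called *pulse $j$*.

### 3.3 The feedback law

Let $0<\delta<G^{-R}/4$, and let $M\ge3$ be the least odd integer with $\Lambda^{-1/4}\le\delta^3$. Constants $c$ do not depend on $\delta$ or $M$.

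A letter of stage $i$ with output $\bar y\ne0$ has the *window* $\{y:|y-\bar y|\le\delta\sigma_i\}$. Its radius is less than a quarter of the clearance. By (C), the windows are disjoint, and a point within half a clearance of $\bar y$ lies in no other window.

Define $\kappa$ as follows.

- On the window of a rung, $\kappa$ is the input of that rung.
- On the window of regular letter $k$ of stage $i$, $\kappa$ is the map $\kappa_k$ of Lemma 3 for that regular part, with $\varepsilon=\delta^2\sigma_i$.
- If $y$ lies in no window and $\Lambda^{-j-3/2}\le|y|<\Lambda^{-j-1/2}$, then $\kappa(y)$ is pulse $j$. We say that $y$ *triggers* this pulse.
- Finally, $\kappa(0)=0$.

Take $\delta$ so small that, on each window of stage $i$, $\kappa$ is within $\delta\sigma_i$ of the input of the letter. Then $|\kappa(y)|\le c|y|$ on windows, and $|\kappa(y)|\le c\Lambda^{3/2}|y|$ everywhere. The map $\kappa$ takes finitely many values on each compact set not containing zero.

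A *run* is a trajectory with $u_k=\kappa(\tilde y_k)$. Put $\beta=(LG)^{-R}/(8L^2)$. A run *starts chain $j$* at time $k$ if $\tilde y_k$ triggers pulse $j$ and $|x_k|\le\beta\Lambda^{-j}$.

**Lemma 6.** *Let $\delta$ be sufficiently small. If a run starts chain $j$ at time $0$ and all $|e_k|\le\Lambda^{-j-4}$, then for some $k\le2(R+M\ell)$,*

$$|x_k|\le c\Lambda^{-1/4}(|x_0|+|\tilde y_0|).$$

**Proof.** *Case 1: $|x_0|\le\Lambda^{-j-1/4}$.* Here we need only $|e_k|\le\Lambda^{-j-3}$. For small $\delta$, this is at most $\lambda^\ell\delta^2\sigma_i$ for every stage $i$ of the chain.

While the run receives the ladder inputs, its distance from the ladder is at most $L^R\delta^3\sigma_{jM}\le\delta^2\sigma_{jM}$. It therefore enters each rung window in turn and does receive those inputs.

Suppose it begins the regular part of stage $i$ with error at most $\delta^2\sigma_i$. Under the maps of Lemma 3, the measurements stay within $c\delta^2\sigma_i\le\delta\sigma_i$ of the reference outputs. So $\kappa$ applies exactly these maps. By (4), the final error is at most $\delta^2\sigma_{i+2}$. The run thus completes the chain, and its state then satisfies

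$$|x|\le c\Lambda^{-j-2}\le c\Lambda^{-1/2}|\tilde y_0|. \tag{9}$$

*Case 2: $|x_0|>\Lambda^{-j-1/4}$.* We claim that, as long as the run has used the successive windows of chain $j$, its next measurement is within half a clearance of the next reference output. On the ladder this follows from the choice of $\beta$. That choice also leaves an error of at most $\sigma_{jM}/(8L^2)$ at the end of the ladder.

If a regular part begins with error at most $\sigma_i/(8L^2)$, then after $k$ steps in its windows (A1) gives

$$
|x-\bar x|\le\Big(\frac{\lambda^k}{8L}+3L\delta\Big)\sigma_i. \tag{10}
$$

For small $\delta$, the next measurement is within $\sigma_i/4$ of the reference output. At $k=\ell$, the right side of (10) is at most $\sigma_{i+2}/(8L^2)$, by (4) and the smallness of $\delta$. This proves the claim.

If the run completes the chain, it ends with $|x|\le c\Lambda^{-j-2}$, which suffices. Otherwise, at some letter of a stage $i$, its measurement lies in no window. By the claim and (10), at that time

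$$\sigma_i/c\le|\tilde y|\le c\sigma_i,\qquad |x|\le c\sigma_i.$$

This measurement triggers a pulse $j'$. For small $\delta$ we have $j'\le j+1$ and $|x|\le c|\tilde y|\le\Lambda^{-j'-1/4}$. Case 1 therefore applies to chain $j'$. By (9), the run reaches a state of norm at most $c\Lambda^{-j-1/2}\le c\Lambda^{-1/4}|x_0|$. $\blacksquare$

### 3.4 Runs that start no chain

**Lemma 7.** *There is $T_1$, depending only on the data, such that the following holds for all $\delta$ below a threshold that depends only on the data. Every run with $x_0\ne0$ and all $|e_k|\le\Lambda^{-4}|x_0|$ has a time $k\le T_1$ at which it starts a chain or satisfies $|x_k|\le|x_0|/2$. Before the first such time, $|u_k|\le c|x_k|$.*

**Proof.** Suppose neither event occurs at time $k$. Then $|e_k|\le2|x_k|$, so a measurement in a window gives $|u_k|\le c|x_k|$. If pulse $j$ is triggered, then $|x_k|>\beta\Lambda^{-j}$, and hence

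$$|u_k|\le c|x_k|,\qquad |\tilde y_k|\le c\Lambda^{-1/2}|x_k|. \tag{11}$$

This proves the last assertion. We prove the first by contradiction.

*Step 1: passage to a limit.* Suppose there are plants with the given data, parameters $\delta\to0$, and runs that avoid both events for times tending to infinity. Rescale by powers of $\Gamma$, and renumber the stages accordingly, so that $1\le|x_0|<\Gamma$.

Pass to a subsequence along which the plants converge locally uniformly, the vectors $v$ converge, each stage converges, and the runs converge at each time. The limit plant satisfies (A0), (A1) and (A3). The limit stages satisfy (C) and properties 1 and 3 of Lemma 5.

Since $M\to\infty$, at most one limit stage has a ladder. Denote its index, if it exists, by $i_*$. Every other stage $i$ begins where stage $i-2$ ends.

Let $\mathcal A$ consist of the limit letters and the null pair. This set is closed, and each letter is isolated in it. A bounded sequence of output–input pairs coming from windows accumulates only at points of $\mathcal A$. By (11), pairs coming from pulses accumulate only at rung $0$ or at null. We have thus obtained a trajectory of the limit plant with

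$$(y_k,u_k)\in\mathcal A,\qquad |x_k|\ge1/2\qquad\text{for all }k\ge0. \tag{12}$$

*Step 2: comparison of two trajectories.* For a trajectory with pairs in $\mathcal A$ and $i\in\mathbb Z$, define $\pi_i(k)$ to be its letter at time $k$ if that letter belongs to a stage $\le i$. Otherwise put $\pi_i(k)=*$. Pairs represented by $*$ have size at most $S\sigma_{i+1}$.

Suppose two such trajectories satisfy, at some time,

$$|\Delta x|\le4LS\sigma_{i+1}. \tag{13}$$

From then until their sequences $\pi_i$ first differ, including that time, (A1) and (4) give

$$|\Delta x|\le6L^2S\sigma_{i+1},\qquad |\Delta y|<G^{-R}\sigma_i. \tag{14}$$

By (C), a first difference is possible only if $i_*\le i$, one trajectory shows rung $0$, and the other shows $*$.

Compare (12) with the zero trajectory. Take $i$ so negative that (13) holds at time $0$, and with $i<i_*$ if there is a ladder. No difference in $\pi_i$ ever occurs, so (12) is bounded by (14).

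By Lemma 2, we may now replace (12) by a bounded, recurrent, two-sided trajectory with the same two properties. By (A1), its pairs are not all null. Let $i_0$ be the smallest stage index among its letters. Applying (A1) from the remote past gives $|x_k|\le LS\sigma_{i_0}$ for all $k$.

*Step 3: if two shifts of this trajectory satisfy (13), their sequences $\pi_i$ agree from then on.* Suppose not, and call the time of the first difference $0$. Then $i_0\le i_*\le i$. Use the numbers $g_r$ of stage $i_*$. We claim that at each time $r=0,\dots,R-1$:

- $|\Delta x_r|\le2Lg_r$;
- one trajectory shows rung $r$;
- the other shows an earlier rung, a letter of a stage $>i_*$, or null.

For $r=0$ this follows from Step 2 and (4). If it holds for $r<R-1$, the second trajectory has input of norm at most $2g_r$, so (6) applies.

The next outputs are therefore distinct, and their distance is at most $2L^2g_{r+1}$. This is less than the clearance of every rung beyond $r+1$ and of every regular letter of a stage $\le i_*$. By (C), neither trajectory shows such a letter.

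The same distance is at least $g_{r+1}/(2L)>4L^2g_r$. Rungs $0,\dots,r$, letters of stages $>i_*$, and null all have outputs of norm at most $2L^2g_r$. So exactly one trajectory shows rung $r+1$, which proves the claim.

Both trajectories thus have pairs of size at most $3g_{R-1}$ at times $0,\dots,R-2$. By (A1) and (4), both satisfy

$$
|x_{R-1}|\le L^2S\lambda^{R-1}\sigma_{i_0}+3Lg_{R-1}\le13L^2\sigma_{i_0}/G. \tag{15}
$$

Suppose first that $i_0<i_*$. Then stage $i_0$ has only regular letters. From time $R-1$ up to and including the next occurrence of one of them, (A1) gives

$$|y|\le13L^4\sigma_{i_0}/G+L^2S\sigma_{i_0+1}<\sigma_{i_0}/2.$$

So no such letter occurs again, contradicting recurrence.

Suppose instead that $i_0=i_*$, and take the trajectory that shows rung $R-1$. By (7) and (15), its next state is within

$$21L^3\sigma_{i_*}/G\le\sigma_{i_*}/(8L^2)$$

of the beginning of the regular part. Estimate (10), now with $\delta=0$, and (C) force it to follow the letters of stages $i_*,i_*+2,\dots$ forever. It then converges to zero, contradicting $|x_k|\ge1/2$.

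*Step 4: the trajectory is periodic.* Fix $i$. By boundedness, two states at different times satisfy (13). Step 3 shows that $\pi_i$ is eventually periodic. Since letters are isolated, recurrence implies that every finite block of $\pi_i$ reappears arbitrarily late. Hence $\pi_i$ is periodic. Let $P_i$ be its least period. Then $P_i$ divides $P_{i+1}$.

Suppose $P_{i+1}>P_i$, and compare the trajectory with its shift by $P_i$. Their sequences $\pi_i$ agree at all times, so (A1) gives $|\Delta x|\le2LS\sigma_{i+1}$ at all times. If their sequences $\pi_{i+1}$ agreed for $\ell$ consecutive steps, we would then have

$$|\Delta x|\le L\lambda^\ell\cdot2LS\sigma_{i+1}+2LS\sigma_{i+2}\le4LS\sigma_{i+2}.$$

Step 3 would make them agree from then on, giving $P_{i+1}=P_i$.

Consequently, every interval of $\ell$ steps contains a letter of stage $i+1$ in one of the two trajectories. The letters of that stage therefore have frequency at least $1/(2\ell)$. Frequencies of different stages sum to at most one, so $P_{i+1}>P_i$ for at most $2\ell$ values of $i$.

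The periods $P_i$ are thus eventually constant, and the whole sequence $(y_k,u_k)$ is periodic. By (A1) and boundedness, the state is periodic too. One period uses finitely many letters and is not all null.

Apply the initial state and inputs of this period to the approximating plants of Step 1. Sufficiently far along the subsequence, the resulting trajectories satisfy (8). This contradicts Lemma 5. $\blacksquare$

### 3.5 The stabilization theorem

**Theorem 1.** *Every system $(\Sigma)$ satisfying (A0)–(A5) has a robust static stabilizer that takes finitely many values on each compact subset of $\mathbb R^p\setminus\{0\}$. The stabilizer depends on $f$ and $h$. The constants $c_*$ and $\rho$ depend only on the data.*

**Proof.** Consider a run with $x_0\ne0$ and all $|e_k|\le\Lambda^{-4}|x_0|$. Let $k\le T_1$ be the first time given by Lemma 7. If the state has not halved, some chain $j$ starts, and

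$$|x_0|<2|x_k|\le\Lambda^{-j},\qquad |x_k|+|\tilde y_k|\le c|x_0|.$$

The second bound uses the last assertion of Lemma 7 and the fact that $T_1$ is independent of $\delta$. The first bound allows us to apply Lemma 6, so the run reaches a state of norm at most $c\Lambda^{-1/4}|x_0|$.

Fix $\delta$ so small that this factor is at most $1/2$. Every such run now halves its initial norm within $T_*=T_1+2(R+M\ell)$ steps. From here on, constants may also depend on this fixed $\delta$.

Consider a disturbed solution, and put $\omega_k=|d_k|+|e_k|$. The linear bound on $\kappa$ gives

$$|x_k|\le c\Big(|x_0|+\sum_{j<k}\omega_j\Big)\qquad(k\le T_*). \tag{16}$$

Let $\hat x$ be the trajectory with the same initial state and inputs. Up to time $T_*$, we have $|x_k-\hat x_k|\le c\sum_{j<k}\omega_j$. Moreover, $\hat x$ is a run with measurement errors $e_k+h(x_k)-h(\hat x_k)$. Hence there is $\varepsilon_*>0$ such that $\sum_{j<T_*}\omega_j\le\varepsilon_*|x_0|$ implies $|x_k|\le\frac34|x_0|$ for some $1\le k\le T_*$.

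Let $\tau$ be the first time in $[1,T_*]$ with $|x_\tau|\le\frac34|x_0|$, and let $\tau=T_*$ if there is none. In the latter case $|x_0|\le\varepsilon_*^{-1}\sum_{j<\tau}\omega_j$, and we use (16). In both cases,

$$|x_\tau|\le\tfrac34|x_0|+c\sum_{j<\tau}\omega_j.$$

Iterate this inequality, and use (16) between successive stopping times. This proves (1) with $\rho=(3/4)^{1/T_*}$. $\blacksquare$

**Remark 2.** Although $\kappa$ is discontinuous, (1) allows arbitrary measurement errors, so the result does not rely on storing information with infinite precision. The transients can, however, be extremely large. No useful numerical bound on $c_*$ is claimed.

## 4. Admissible Lipschitz Constants and Robustness

We now apply Theorem 1 to the nominal plant

$$x_{k+1}=Ax_k+Bu_k+\Phi(x_k),\qquad y_k=Cx_k, \tag{17}$$

where $\Phi$ is known, globally Lipschitz, and vanishes at zero. Condition (A0) is automatic, and (A3) holds whenever $CBv\ne0$. In each application, $L$ is taken large enough for all the assumptions at once.

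### 4.1 A norm-wise bound

Assume $\operatorname{rank}B=m<n$, $\operatorname{rank}C=p<n$ and $CB\ne0$. Choose unit vectors $v,w$ with $CBv\ne0$, and an integer $N\ge n$. Let the rows of $P$ be an orthonormal basis of $(\operatorname{im}B)^\perp$. Write $\underline\sigma(X)$ for the least nonzero singular value of a surjective linear map $X$, and set $\underline\sigma(X)=0$ otherwise. Define

$$X_N(x_1,\dots,x_{N-1})=\big(P(x_{k+1}-Ax_k)\big)_{k=0}^{N-1},\qquad x_0=x_N=0,$$

and

$$
\begin{aligned}
\gamma_1&=\sup\big\{\|(zI-A-JC)^{-1}\|_\infty^{-1}: A+JC\text{ is Schur}\big\},\\
\gamma_2&=\underline\sigma(X_N),\qquad\qquad
\gamma_3=\underline\sigma\big(PA|_{\ker w^TC}\big),\\
\gamma_4&=\inf\big\{|(zI-A)x-tBv|:\ |z|=|x|=1,\ Cx=0\big\}.
\end{aligned}
$$

In the last line $z,x,t$ are complex. An empty supremum is zero. The number $\gamma_1$ is the usual observer bound, computable by an LMI.

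**Corollary 1.** *Under these assumptions, (17) has a robust static stabilizer whenever the Lipschitz constant $\gamma$ of $\Phi$ is less than $\gamma^*=\min(\gamma_1,\gamma_2,\gamma_3,\gamma_4)$.*

**Proof.** Since $\gamma<\gamma_1$, the bounded real lemma gives $J$, a norm $|\cdot|_*$ and $\lambda<1$ such that $|(A+JC)x+a|_*\le\lambda|x|_*$ whenever $|a|\le\gamma|x|$. Condition (A1) follows from

$$\Delta x_{k+1}=(A+JC)\Delta x_k+\Delta\Phi_k+B\Delta u_k-J\Delta y_k.$$

Next, let $\Psi$ be $\gamma$-Lipschitz with $\gamma<\underline\sigma(X)$. Applying the contraction principle to $X^\dagger\Psi$, where $X^\dagger$ is the pseudoinverse, gives a solution of $X\zeta=\Psi(\zeta)$ with

$$|\zeta|\le|\Psi(0)|/(\underline\sigma(X)-\gamma).$$

With $X=X_N$, this solves $P(\Delta x_{k+1}-A\Delta x_k-\Delta\Phi_k)=0$ for any prescribed endpoints. Solving the state equation for $\Delta u$ gives (A2).

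For (A4), fix $x^*$ with $w^TCx^*=1$ and put $\Delta x=sx^*+\zeta$, where $\zeta\in\ker w^TC$. Since $\gamma<\gamma_3$, the same argument solves $P(A\Delta x+\Delta\Phi)=0$ with $|\zeta|=O(s)$. Also $|C\Delta x|\ge s$, as required.

Finally, splitting $x$ along $\ker C$ gives a constant $b$ such that, for $|z|=1$,

$$\gamma_4|x|\le|(zI-A)x-tBv|+b|Cx|.$$

Apply this to the discrete Fourier coefficients on $\{0,\dots,T-1\}$, treating $\Delta x_T-\Delta x_0$ as a forcing term at the last step. Parseval's identity gives

$$(\gamma_4-\gamma)\|\Delta x\|_2\le|\Delta x_T-\Delta x_0|+b\|\Delta y\|_2.$$

The state equation then bounds $\Delta u$, proving (A5). $\blacksquare$

**Remark 3.** The four numbers are positive if $(A,C)$ is detectable, $(A,B)$ is controllable, $Ax+Bu=0$ has a solution with $w^TCx\ne0$, and $(A,Bv,C)$ has no zero on the unit circle. Thus $\gamma^*>0$ for almost every linear part, including those with one input and one output.

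### 4.2 Arbitrarily large Lipschitz constants

For matrices $E,C$ of compatible sizes, write

$$\mathcal R_{E,C}(z)=\begin{bmatrix}zI-A&-E\\ C&0\end{bmatrix}.$$

The next lemma adapts standard facts about strong detectability [17].

**Lemma 8.**

1. *Let $\Phi=E\psi$ with $\psi$ Lipschitz. If $\mathcal R_{E,C}(z)$ has full column rank for $|z|\ge1$, then (17) satisfies (A1).*
2. *If $\mathcal R_{E,C}(z)$ has full column rank for $|z|=1$, then for each $T$ there is $L_T$ such that all solutions of $x_{k+1}=Ax_k+Ea_k$ satisfy*
$$\max_{k<T}(|x_k|+|a_k|)\le L_T\Big(|x_T-x_0|+\max_{k<T}|Cx_k|\Big).$$

**Proof.** For the first part, the Smith form gives a polynomial matrix $X$ with $X\mathcal R_{E,C}=\chi I$, where the scalar polynomial $\chi$ has all its roots in the open unit disc. Let $q$ be the forward shift. Then $\chi(q)\Delta x$ is a fixed linear combination of finitely many shifts of $\Delta u$ and $\Delta y$. For some $b$, $\nu$ and $\lambda<1$, this stable recursion gives

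$$|\Delta x_k|\le b\lambda^k\max_{j\le\nu}|\Delta x_j|+b\max_{j\le k+\nu}(|\Delta y_j|+|\Delta u_j|).$$

Use this at time $k-\nu-1$, and use Lipschitz continuity over the first $\nu$ and last $\nu+1$ steps. This proves (A1) for $k>\nu$. For $k\le\nu$, Lipschitz continuity suffices.

For the second part, the linear map $(x_0,a)\mapsto(x_T-x_0,(Cx_k)_{k<T})$ is injective, as the discrete Fourier transform shows. $\blacksquare$

**Theorem 2.** *Let $(A,B)$ be controllable, $\operatorname{rank}B=m$ and $CB\ne0$. The plant*

$$x_{k+1}=Ax_k+B(u_k+\phi(x_k)),\qquad y_k=Cx_k$$

*has a robust static stabilizer, depending on $\phi$, for every globally Lipschitz $\phi$ with $\phi(0)=0$ if and only if:*

- *(i) $\mathcal R_{B,C}(z)$ has full column rank for all $|z|\ge1$; and*
- *(ii) there are $x^*,u^*$ with $Ax^*+Bu^*=0$ and $Cx^*\ne0$.*

**Proof.** *Sufficiency.* The difference of two trajectories obeys the linear system $(A,B,C)$ with input $\Delta u+\Delta\phi$. Thus (i) and Lemma 8 give (A1) and (A5). Linear controllability gives (A2), after subtracting $\Delta\phi$ from the input. For (A4), normalize $|Cx^*|=1$ and take $\Delta x=sx^*$ and $\Delta u=su^*-\Delta\phi$. Theorem 1 applies.

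*Necessity of (i).* Suppose (i) fails. Since $B$ is injective, there are complex $x\ne0$, $u$ and $|z|\ge1$ with $zx=Ax+Bu$ and $Cx=0$.

If the real and imaginary parts of $x$ are independent, a real matrix $J$ satisfies $Jx=u$. Otherwise rescale so that $x$ is real. If $z$ is real, $u$ is real too. If $z$ is not real, taking imaginary parts shows that $x\in\operatorname{im}B$, so we may replace $z$ by $1$ and $u$ by a real vector.

In all cases we obtain a real $J$ with $Jx=u$. For $\phi(x)=Jx$, the sequence $\operatorname{Re}(z^kx)$ is a trajectory with zero input and zero output that does not tend to zero. Since $\kappa(0)=0$, no robust static stabilizer exists.

*Necessity of (ii).* Suppose (ii) fails. By controllability, choose $J$ so that $A_J=A+BJ$ has $|\det A_J|\ge1$. For every $u$, the vector $x=-A_J^{-1}Bu$ satisfies $Ax+B(Jx+u)=0$. Hence $CA_J^{-1}B=0$.

For $\phi(x)=Jx$ and any Borel $\kappa$, the closed-loop map is

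$$x\longmapsto A_J\big(x+A_J^{-1}B\kappa(Cx)\big).$$

The inner map translates each level set of $C$ within itself. It is therefore a Borel bijection, and it preserves volume by Fubini's theorem. The closed loop never decreases volume, which contradicts (1). $\blacksquare$

**Remark 4.** The argument for (i) also applies to dynamic controllers that remain at rest when their measurements vanish. Condition (ii) is the only one that comes from the absence of memory.

**Theorem 3.** *Let $1\le a<m\le n$ and $1\le b<p\le n$. For Lebesgue-almost every $(A,B,C,E,F)$ with $E\in\mathbb R^{n\times b}$ and $F\in\mathbb R^{a\times n}$, the following holds. For every globally Lipschitz $\phi:\mathbb R^a\to\mathbb R^b$ with $\phi(0)=0$, the plant (17) with $\Phi(x)=E\phi(Fx)$ has a robust static stabilizer, depending on $\phi$.*

**Proof.** Fix a unit vector $v$. Almost every choice of matrices has the following properties.

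1. $B$ is injective, $FB$ is surjective and $CBv\ne0$.
2. For every $z\in\mathbb C$, the matrix $\mathcal R_{E,C}(z)$ has full column rank and $\mathcal R_{B,F}(z)$ has full row rank.
3. $\mathcal R_{[E\ Bv],C}(z)$ has full column rank for $|z|=1$.
4. There are $x^*,u^*$ with $Ax^*+Bu^*=0$, $Fx^*=0$ and $Cx^*\ne0$.

Property 1 is clear. Property 2 is the classical fact that almost every nonsquare linear system has no invariant zeros [18]. For property 3, the inequality $p\ge b+1$ implies that the rank generically drops at only finitely many $z$. Multiplying $A$ by a positive scalar multiplies these points by that scalar, so Fubini's theorem applies. For property 4, the two equations have a nonzero solution because $m>a$. It has $x^*\ne0$ because $B$ is injective, and almost every $C$ satisfies $Cx^*\ne0$.

Lemma 8 now gives (A1) and (A5). Property 1 gives (A3). Adding multiples of $(x^*,u^*)$ gives (A4), since $Fx$ is unchanged.

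It remains to prove (A2). Put $\mathcal V=\ker F$, and choose $J$ with $F(A+BJ)=0$. By property 2, for each $z$, every vector in the complexification of $\mathcal V$ has the form $(zI-A-BJ)x-Bu$ with $Fx=0$. Necessarily $FBu=0$. By the Hautus test, the restriction of $A+BJ$ to $\mathcal V$ is controllable with inputs in $\ker FB$.

Given a trajectory and new endpoints, use the surjectivity of $FB$ to put $\Delta x_1$ in $\mathcal V$. While the difference remains in $\mathcal V$, the nonlinear terms cancel. It can therefore be moved to any point of $\mathcal V$ in $n$ steps. By property 2 at $z=0$, one more step from a suitable point of $\mathcal V$ reaches any prescribed difference. All input changes are bounded linearly by the endpoint changes. Thus (A2) holds with $N=n+2$, and Theorem 1 applies. $\blacksquare$

### 4.3 Robustness against uncertainty

The model in [1] also contains norm-bounded time-varying perturbations of $A$ and $C$, an unknown Lipschitz term vanishing at $x=0$, and an exogenous disturbance $w$. After scaling $w$, all of these are covered by

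$$|d_k|+|e_k|\le\gamma_0|x_k|+|w_k|, \tag{18}$$

where $\gamma_0$ is the sum of the two norm bounds and the Lipschitz constant of the unknown term.

**Proposition 1.** *Let $\kappa$ satisfy (1), and let $\gamma_0<(1-\rho)/c_*$. Under (18), the closed loop is globally exponentially stable when $w=0$. For $x_0=0$,*

$$\|x\|_2\le\frac{c_*}{1-\rho-c_*\gamma_0}\|w\|_2.$$

**Proof.** Let $V_k$ be the right side of (1). Then $|x_k|\le V_k$ and

$$V_{k+1}\le(\rho+c_*\gamma_0)V_k+c_*|w_k|.$$

Both conclusions follow from this scalar inequality. $\blacksquare$

## 5. Example

Consider

$$x_1^+=x_2,\qquad x_2^+=\gamma\sin x_2+u,\qquad y=x_1+2x_2.$$

Let a continuously differentiable static law have $\kappa(0)=0$ and $\kappa'(0)=K$. The closed-loop Jacobian at zero has determinant $-K$ and trace $\gamma+2K$. For both eigenvalues to lie in the closed unit disc, we need $|K|\le1$ and $|\gamma+2K|\le2$, and hence $\gamma\le4$. For $\gamma>4$, no such law stabilizes the origin even locally. In particular, no design of a linear gain can succeed.

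The linear part, with $\gamma\sin x_2$ removed, is controllable, has $CB=2$, and has its only zero at $-1/2$. Condition (ii) of Theorem 2 holds with $x^*=(1,0)^T$ and $u^*=0$. A robust static stabilizer therefore exists for every $\gamma$. The same is true if the sine term is replaced by any globally Lipschitz $\phi(x_1,x_2)$ that vanishes at zero.

If the output is changed to $y=x_2$, the zero moves to the origin. With $\phi=2x_1$, every Borel static law then doubles areas, although the controller $u_k=-2y_{k-1}$, which remembers one measurement, stabilizes the plant.

## 6. Conclusions

For a known, globally Lipschitz plant satisfying (A1)–(A5), robust global exponential stabilization requires neither controller memory nor a clock. This removes every bound on the Lipschitz constant for the matched systems characterized in Theorem 2 and for the generic Lur'e systems of Theorem 3. Plants without an input direction of relative degree one are not covered, and we have not determined the smallest transient gain that a static law can achieve.
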